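\documentclass[a4paper,UKenglish,cleveref,autoref]{lipics-v2021}
\usepackage{amsmath,amssymb}
\hideLIPIcs

\title{Approximating the Chv\'atal--Gomory Closure of Capacity-Bounded Min-Closed Systems: A Short Proof}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximating the CG Closure: A Short Proof}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[100]{Theory of computation~Integer programming}
\keywords{Sum of squares, Chv\'atal--Gomory closure, Horn constraints, conditioning}

\newcommand{\sos}{\textnormal{SoS}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\clos}{P^{(1)}_{\Lambda_f}}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\nolinenumbers
\maketitle

\begin{abstract}
Huber and Mastrolilli showed that, for $k$-slack bounded systems of generalized Horn constraints, level $O((k+f)/\varepsilon)$ of the sum-of-squares hierarchy approximates within a factor $1+\varepsilon$ the first Chv\'atal--Gomory closure with multipliers in $\{0\}\cup[\tfrac1f,1]$. Their proof imports its central step from a result on packing problems, a consequence of the decomposition theorem for the Lasserre hierarchy. We give a short proof that imports nothing. The central step becomes an induction in the style of Lov\'asz and Schrijver: condition on one literal, and use that a variance is nonnegative. The resulting level, $(k+f+1)\lceil 1/\varepsilon\rceil$, is smaller than the original one.
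\end{abstract}

\section{Introduction}\label{sec:intro}

A binary integer linear program maximizes $c^\top x$ over $\mathcal F_{A,b}:=\{x\in\{0,1\}^n: Ax\le b\}$, where $A\in\mathbb Z^{m\times n}$ and $b\in\mathbb Z^m$. Chv\'atal--Gomory (CG) cuts tighten its linear relaxation $P:=\{x\in[0,1]^n:Ax\le b\}$: when a valid inequality has integer coefficients, its right-hand side can be rounded down without losing an integer point.

\begin{definition}[CG Closure with Restricted Multipliers]\label{def:closure}
Count the bounds $x_i\le 1$ among the rows of $Ax\le b$, and let $\Lambda\subseteq\mathbb R_{\ge0}$. The \emph{first $\Lambda$-CG closure} $P^{(1)}_\Lambda$ is the set of $x\in P$ such that
\[
  (A^\top\lambda-\mu)^\top x\le\lfloor\lambda^\top b\rfloor
\]
for all $\lambda\in\Lambda^m$ and $\mu\in\mathbb R^n_{\ge0}$ with $A^\top\lambda-\mu\in\mathbb Z^n$. Here $\mu$ holds the multipliers of the bounds $-x_i\le0$.
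\end{definition}

Exact optimization is NP-hard already for $\Lambda=\{0,\frac12\}$~\cite{LPS}. One therefore looks for a tractable relaxation of $\mathcal F_{A,b}$ whose bound is at most a factor $1+\varepsilon$ worse than that of the closure. Bienstock and Zuckerberg~\cite{BZ} constructed one for set covering. For packing, Mastrolilli~\cite{Mas} showed that a constant level of the sum-of-squares (\sos) hierarchy suffices, and Eisenbrand, Fiorini, Rohwedder and Wei~\cite{EFRW} recently gave a polyhedral relaxation of polynomial size.

Huber and Mastrolilli~\cite{HM} extended the \sos{} guarantee to a class of systems with coefficients of both signs. Their proof, the only one we know of, attaches a \emph{violation threshold} to each cut. It bounds this parameter, follows it through a change of variables that turns the cut into a packing inequality, and then quotes an \sos{} certificate from~\cite[Lemma~6.1]{Mas}. That lemma is a consequence of the decomposition theorem of Karlin, Mathieu and Nguyen~\cite{KMN}. The argument behind it shows that all high-order moments vanish and then recovers an actual distribution on integer points; see~\cite{KS} for an exposition.

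In this paper we show that the theorem needs much less. To verify a cut we have to bound a single mean, and a second-moment inequality does this directly.

\section{Problem Setting and Overview of Results}\label{sec:setting}

The systems, the closure and the relaxation are those of~\cite{HM}.

\subsection{Horn Systems and Their Relaxations}

\begin{assumption}[$k$-Slack Bounded Horn System]\label{ass:slack}
Let $k\ge1$ be an integer. Each row $\ell$ of $A$ has at most one negative entry. Denoting its absolute value by $q_\ell$, with $q_\ell:=0$ if there is none, we have $q_\ell\le k\,b_\ell$. In particular $b\ge0$.
\end{assumption}

Rows with at most one negative entry and $b_\ell\ge0$ are called \emph{generalized Horn constraints}. Their Boolean solution sets are min-closed, although we do not use this. For an integer $f\ge2$ we put $\Lambda_f:=\{0\}\cup[\frac1f,1]$.

All polynomials are taken modulo the relations $x_i^2=x_i$. A \emph{literal} is one of the polynomials $x_i$ and $1-x_i$, so every literal $z$ satisfies $z^2=z$.

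\begin{definition}[\sos{} Relaxation]\label{def:sos}
Let $t\ge0$ be an integer and let $\pE$ be a linear functional on the polynomials of degree at most $2t+1$. We say that $\pE$ \emph{respects} an affine polynomial $g$ if
\[
  \pE[p^2g]\ge0\qquad\text{for every $p$ of degree at most $t$.}
\]
It is a \emph{level-$t$ pseudo-expectation} if $\pE[1]=1$ and it respects the constant $1$ and all literals.\footnote{The literals are the box constraints of $P$, which are axioms in~\cite{HM} too. If they are left out, one more level restores them, because $p^2z=(pz)^2$.} It is a \emph{solution of the $t$-\sos{} relaxation} of $\mathcal F_{A,b}$ if it also respects $b_\ell-(Ax)_\ell$ for every row $\ell$.
\end{definition}

By linearity, a nonnegative combination of respected polynomials is respected. Taking $p=1$ shows that the first-moment vector $x^*:=(\pE[x_i])_{i=1}^n$ of a solution lies in $P$.

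For an instance $I=(A,b,c)$, we write $\OPT(I)$, $\OPT^{(1)}_{\Lambda_f}(I)$ and $\OPT_t(I)$ for the optimal value of $c^\top x$ over $\mathcal F_{A,b}$, over $\clos$, and over these first-moment vectors, respectively.

\subsection{Our Results}

We prove the main theorem of~\cite{HM} in the following form.

\begin{theorem}[\sos{} Approximation of the $\Lambda_f$-CG Closure]\label{thm:main}
Let $Ax\le b$ satisfy \Cref{ass:slack}, let $f\ge2$ be an integer, let $\varepsilon>0$, and set
\[
  D:=(k+f+1)\lceil1/\varepsilon\rceil .
\]
If $x^*$ is the first-moment vector of a solution of the $D$-\sos{} relaxation, then $x^*/(1+\varepsilon)\in\clos$. Consequently, for every $c\in\mathbb R^n_{\ge0}$,
\[
  \OPT(I)\;\le\;\OPT_D(I)\;\le\;(1+\varepsilon)\,\OPT^{(1)}_{\Lambda_f}(I).
\]
\end{theorem}

As in~\cite{HM}, we have $D=O((k+f)/\varepsilon)$ for $\varepsilon\le1$. The level used there is $(2(k+f)+1)d+2(k+f)-1$ with $d=\lceil1/\ln(1+\varepsilon)\rceil+1$, which exceeds ours for every $\varepsilon>0$. The polynomial-time implementation in~\cite[Section~2.2]{HM} relies on the analysis only for the membership of the scaled point in $\clos$, so it carries over as well.

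The simplification lies in the rounding step, \Cref{lem:round}. Its short proof takes the place of the violation threshold, the transfer of certificates, the packing lemma and the decomposition theorem.

The idea behind that proof is classical. Lov\'asz and Schrijver~\cite{LS} showed that one round of their semidefinite operator derives an inequality with nonnegative coefficients if it holds on each face $x_i=1$ with $i$ in its support. Goemans and Tun\c{c}el~\cite[Lemma~3.5 and Theorem~3.6]{GT} iterated this statement, and \Cref{lem:round} is a pseudo-expectation form of a special case of their theorem, proved here from the definition. Chlamt\'a\v{c}, Friggstad and Georgiou~\cite{CFG} likewise used conditioning in place of the decomposition theorem, for knapsack. Our contribution is to observe that this older argument suffices for \Cref{thm:main}. The remaining ingredients are retained from earlier work and are also proved in full: the distinction between low and high capacity is taken from~\cite{Mas}, and the bound on the negative weight of a cut and the complementation of its negative variables are from~\cite{HM}.

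\subsection{Paper Organization}

\Cref{sec:round} contains the rounding lemma, and \Cref{sec:proof} deduces \Cref{thm:main}. \Cref{sec:discussion} discusses what the proof uses. An extension to the Lov\'asz--Schrijver hierarchy, which the main proof does not need, is proved in \Cref{app:ls}.

\section{Sums of Literals and \texorpdfstring{\sos}{SoS} Exactness}\label{sec:round}

Conditioning on one term of a sum of literals costs one level, and it lowers the capacity left for the other terms by one. This gives an induction.

\begin{lemma}[Rounding a Sum of Literals]\label{lem:round}
Let $Z=z_1+\dots+z_M$ be a sum of $M\ge0$ literals, with repetitions allowed, and let $C<t$ be a real number. If a level-$t$ pseudo-expectation $\pE$ respects $C-Z$, then $\pE[Z]\le\lfloor C\rfloor$.
\end{lemma}

\begin{proof}
We use induction on $t$. The hypotheses give $0\le\pE[Z]\le C<t$. Hence the case $t=0$ is vacuous, and for $t\ge1$ we have $N:=\lfloor C\rfloor\ge0$. We claim that each term $z$ of $Z$ satisfies
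\begin{equation}\label{eq:term}
  \pE[zZ]\le N\,\pE[z].
\end{equation}
If $\pE[z]=0$, this follows from $\pE[z^2(C-Z)]\ge0$. If $\pE[z]>0$, define $\pE_z[h]:=\pE[zh]/\pE[z]$. The identities
\[
  z\,p^2g=(zp)^2g
  \qquad\text{and}\qquad
  z\,p^2\bigl((C-1)-(Z-z)\bigr)=(zp)^2(C-Z)
\]
show that $\pE_z$ is a level-$(t-1)$ pseudo-expectation and that it respects $(C-1)-(Z-z)$. Since $Z-z$ is a sum of literals, induction gives $\pE_z[Z-z]\le N-1$. As $\pE_z[z]=1$, this is~\eqref{eq:term}.

Now use $\pE[(Z-\pE[Z])^2]\ge0$ and sum~\eqref{eq:term} over the terms of $Z$:
\begin{equation}\label{eq:variance}
  \pE[Z]^2\;\le\;\pE[Z^2]\;=\;\sum_{j=1}^M\pE[z_jZ]\;\le\;N\,\pE[Z].
\end{equation}
Since $N\ge0$, it follows that $\pE[Z]\le N$.
\end{proof}

\section{Proof of \texorpdfstring{\Cref{thm:main}}{the Main Theorem}}\label{sec:proof}

Let $\pE$ be a solution of the $D$-\sos{} relaxation, with first-moment vector $x^*$. Fix $\lambda\in\Lambda_f^m$ and put
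\[
  a:=\lfloor A^\top\lambda\rfloor\ \text{(coordinatewise)},\qquad
  \beta:=\lambda^\top b\ge0,\qquad
  \Delta:=\sum_{i:\,a_i<0}|a_i| .
\]
We first bound the negative weight $\Delta$ in terms of the capacity $\beta$. We then show that $x^*$ satisfies the cut $a^\top x\le\lfloor\beta\rfloor$ up to a factor $1+\varepsilon$.

\subsection{Structure of the Cut}

\begin{lemma}[Negative Weight~\cite{HM}]\label{lem:weight}
$\Delta\le(k+f)\beta$.
\end{lemma}

\begin{proof}
We have $a_i\ge\sum_\ell\lfloor\lambda_\ell A_{\ell i}\rfloor$ for all $i$, and row $\ell$ has no negative entry other than $-q_\ell$. Hence $\Delta\le\sum_\ell\lceil\lambda_\ell q_\ell\rceil$. If the $\ell$-th term is nonzero, then $\lambda_\ell\ge1/f$, and the integer $b_\ell\ge q_\ell/k$ is at least $1$. So $\lceil\lambda_\ell q_\ell\rceil\le\lambda_\ell q_\ell+1\le k\lambda_\ell b_\ell+f\lambda_\ell b_\ell$. Summing over these $\ell$ gives the bound.
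\end{proof}

\subsection{Satisfiability up to Scaling}

\begin{lemma}[Approximate Validity]\label{lem:cut}
$a^\top x^*\le(1+\varepsilon)\lfloor\beta\rfloor$.
\end{lemma}

\begin{proof}
The polynomial $\beta-a^\top x=\lambda^\top(b-Ax)+(A^\top\lambda-a)^\top x$ is a nonnegative combination of rows and literals, so $\pE$ respects it.

\emph{Case $\beta\ge\lceil1/\varepsilon\rceil$.} Here $\varepsilon\lfloor\beta\rfloor\ge1$, so $a^\top x^*\le\beta<\lfloor\beta\rfloor+1\le(1+\varepsilon)\lfloor\beta\rfloor$.

\emph{Case $\beta<\lceil1/\varepsilon\rceil$.} Since $a$ is integral,
\[
  Z:=a^\top x+\Delta=\sum_{i:\,a_i>0}a_i\,x_i+\sum_{i:\,a_i<0}|a_i|\,(1-x_i)
\]
is a sum of literals. Let $C:=\beta+\Delta$. Then $\pE$ respects $C-Z=\beta-a^\top x$, and $C\le(k+f+1)\beta<D$ by \Cref{lem:weight}. \Cref{lem:round} gives $a^\top x^*+\Delta\le\lfloor C\rfloor=\lfloor\beta\rfloor+\Delta$. Thus $a^\top x^*\le\lfloor\beta\rfloor\le(1+\varepsilon)\lfloor\beta\rfloor$.
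\end{proof}

\subsection{Approximation Guarantee}

\begin{proof}[Proof of \Cref{thm:main}]
The point $\hat x:=x^*/(1+\varepsilon)$ lies in $P$, because $0$ and $x^*$ do. Consider a cut of \Cref{def:closure} with multipliers $\lambda\in\Lambda_f^m$ and $\mu\ge0$. Its coefficient vector is integral and at most $A^\top\lambda$, hence at most $a$. As $\hat x\ge0$, \Cref{lem:cut} gives
\[
  (A^\top\lambda-\mu)^\top\hat x\le a^\top\hat x\le\lfloor\beta\rfloor .
\]
So $\hat x\in\clos$, and $c^\top x^*\le(1+\varepsilon)\OPT^{(1)}_{\Lambda_f}(I)$ for every solution of the relaxation. Finally, $\OPT(I)\le\OPT_D(I)$ because evaluation at any point of $\mathcal F_{A,b}$ is a solution.
\end{proof}

\section{Discussion and Future Work}\label{sec:discussion}

Apart from $b\ge0$ and $\lambda\ge0$, the hypotheses on the system and on the multipliers enter only through \Cref{lem:weight}. That lemma never uses $\lambda_\ell\le1$, and it uses $\lambda_\ell\ge1/f$ only when $q_\ell>0$. Hence \Cref{thm:main} remains true if the packing rows, including the bounds $x_i\le1$, may take arbitrary nonnegative multipliers.

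Huber and Mastrolilli ask whether their guarantee can be reached by means other than \sos. Our proof only conditions on literals and squares affine polynomials, and both operations are available in the weaker semidefinite hierarchy $N_+^t$ of Lov\'asz and Schrijver.

\begin{proposition}[Lov\'asz--Schrijver Version]\label{prop:ls}
Under the hypotheses of \Cref{thm:main}, $N_+^D(P)\subseteq(1+\varepsilon)\,\clos$.
\end{proposition}

The proof is in \Cref{app:ls}. We do not settle the questions of~\cite{HM} on unrestricted multipliers and on zero-capacity rows $x_i-x_j\le0$. In both settings, a cut of small capacity can have unbounded negative weight.

\appendix

\section{Proof of \texorpdfstring{\Cref{prop:ls}}{the Lovasz--Schrijver Version}}\label{app:ls}

We recall the operator of~\cite{LS} in our notation. For a convex set $K\subseteq[0,1]^n$, the set $N_+(K)$ consists of the first-moment vectors of the linear functionals $\pE$ on polynomials of degree at most $2$ such that
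\begin{itemize}
\item $\pE[1]=1$ and $\pE[p^2]\ge0$ for every affine $p$;
\item for every literal $z$ with $\pE[z]>0$, the point $x^z:=(\pE[zx_i]/\pE[z])_{i=1}^n$ lies in $K$.
\end{itemize}
Put $N_+^0(K):=K$ and $N_+^t(K):=N_+(N_+^{t-1}(K))$. We use two standard facts: $N_+^t(K)\subseteq K$, and $N_+^t(K)\cap F=N_+^t(K\cap F)$ for every face $F$ of the cube~\cite[Theorem~2.3 and Corollary~3.3]{GT}.

\begin{proof}[Proof of \Cref{prop:ls}]
\Cref{sec:proof} uses the relaxation only to get $x^*\in P$ and to round an inequality $Z\le C$ that is valid on $P$. So it suffices to prove the following analogue of \Cref{lem:round}: if a sum of literals satisfies $Z\le C<t$ on $K$, then $Z\le N:=\lfloor C\rfloor$ on $N_+^t(K)$.

We use induction on $t$. If $C<0$, as is the case for $t=0$, then $K$ is empty and there is nothing to prove. Otherwise, let $\pE$ represent a point of $N_+(N_+^{t-1}(K))$, let $z$ be a term of $Z$, and let $F$ be the face $z=1$. If $\pE[z]=0$, then $\pE[zZ]=0$ by the Cauchy--Schwarz inequality. If $\pE[z]>0$, then $x^z\in N_+^{t-1}(K)\cap F=N_+^{t-1}(K\cap F)$. Since $Z-z\le C-1$ on $K\cap F$, induction gives $Z(x^z)-1\le N-1$. In both cases~\eqref{eq:term} holds, and~\eqref{eq:variance} yields $\pE[Z]\le N$.
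\end{proof}

\end{document}
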